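# Equioscillating polynomials for the matrix step function are generically hard to evaluate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SP8 method of Rubensson, Jarlebring and Lorentzon computes the matrix step function by composing polynomials of degree eight that equioscillate on both sides of a spectral gap, at three matrix multiplications each. We study the cost of evaluating such polynomials exactly, without inversions, in arbitrary degree $d$. Suppose that there are $L$ critical points to the left of the gap and $R$ to the right, and put $H=\log_2\binom{L+R}{L}$. For gap endpoints outside an algebraic curve, $\Omega(\sqrt{H/\log d})$ multiplications are necessary. For all endpoints, $O(\sqrt H+\log d)$ suffice. We also prove that the minimax approximation of odd degree $d$ to the sign function on two symmetric intervals needs $\Omega(\sqrt{d/\log d})$ multiplications, for all but finitely many gaps in each degree. This exceeds the degree bound exponentially and shows that Paterson–Stockmeyer evaluation is nearly optimal. Finally, eight is the largest degree $2^k$ at which the whole equioscillating family can be evaluated with $k$ multiplications.

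## 1. Introduction

Let $X$ be a real symmetric matrix with spectrum in
$$I_L\cup I_R=[0,\lambda_{\rm lumo}]\cup[\lambda_{\rm homo},1],$$
where $\lambda=(\lambda_{\rm lumo},\lambda_{\rm homo})$ belongs to the triangle $\Delta=\{(s,t):0<s<t<1\}$. The step function equal to $0$ on $I_L$ and $1$ on $I_R$ maps $X$ to a spectral projector, known in electronic structure theory as the density matrix. A recursive expansion approximates it by iterating $X_i=p_i(X_{i-1})$, with component polynomials $p_i$ that widen the gap $\xi=\lambda_{\rm homo}-\lambda_{\rm lumo}$. Its cost is the number of matrix-matrix multiplications.

Rubensson, Jarlebring and Lorentzon [17] take their components from the following family, with $d=8$. Let $L,R\ge0$ and $d=L+R+1\ge3$. The polynomial $p=p_{L,R;\lambda}$ has degree $d$, with $L$ critical points inside $I_L$ and $R$ inside $I_R$. The values $\alpha=p(\lambda_{\rm lumo})$ and $\beta=p(\lambda_{\rm homo})$ satisfy $0<\alpha<\beta<1$. Read outward from the gap, the values of $p$ are
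$$
\begin{aligned}
&0,\alpha,0,\alpha,\dots&&\text{at the left critical points and then at }0,\\
&1,\beta,1,\beta,\dots&&\text{at the right critical points and then at }1.
\end{aligned}\tag{1.1}
$$
These conditions define exactly one polynomial (Appendix A). We call these polynomials the SP family.

The choice $d=8$ in [17] rests on two facts. Every polynomial of degree exactly eight can be evaluated with three multiplications, and the analogous statement fails in degree $2^k$ for $k>3$ [11]. The second fact concerns arbitrary polynomials, however, and leaves open the cost of a special two-parameter family. The Chebyshev polynomial $T_{2^k}$ also equioscillates, and it needs only $k$ multiplications. If the SP family were comparably cheap, the method could be carried to any degree.

We show that it is not. Throughout, $\log$ denotes $\log_2$, and
$$H=\log\binom{L+R}{L}.$$
A statement holds for *generic* $\lambda$ if it holds outside the zero set of a nonzero integer polynomial that depends only on $L$ and $R$. Thus almost every $\lambda$ is generic for all $L,R$ at once. Our results, all for exact evaluation without inversions, are as follows.

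- For generic $\lambda$, evaluating $p_{L,R;\lambda}$ takes at least $\frac12\sqrt{H/\log 2d}-2$ multiplications (Theorem 5.1). For every $\lambda$, $O(\sqrt H+\log d)$ suffice (Theorem 6.1).
- For a centered gap, the minimax approximation of odd degree $d$ takes at least $\frac14\sqrt{d/\log 2d}-2$ multiplications, apart from finitely many algebraic values of $\xi$ for each $d$. With three matrices in memory it takes $\Omega(d/\log d)$ (Theorem 5.2).
- If $d=2^k\ge16$ and $L,R\ge1$, then $k$ multiplications do not suffice for generic $\lambda$ (Theorem 4.2).

The main lower bounds come from analytic continuation. Being computable with $m$ multiplications is, after taking a closure, an algebraic condition. If it holds along the family, it persists when the critical values travel around each other in the complex plane and return. We construct exponentially many different polynomials in this way. By Bézout's inequality, they cannot all be cheap.

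## 2. Background and related work

### 2.1. Equioscillating component polynomials

For $L=R$ and a centered gap, the SP polynomials are those of Suryanarayana [21]. Up to affine maps they are the minimax approximations to the sign function on $[-1,-\xi]\cup[\xi,1]$, which are used as components in homomorphic encryption [14] and in the Polar Express [2]. Eremenko and Yuditskii [6] described minimax approximations on two intervals by conformal maps and found their asymptotic error. Polynomials with separate amplitudes on two bands also occur as maximal ripple filters [10].

### 2.2. The cost of specific polynomials

Paterson and Stockmeyer [16] showed that $O(\sqrt d)$ multiplications suffice for every polynomial of degree $d$ and that this order is necessary for most. Sastre [18] improved their scheme, and Jarlebring and Lorentzon [11] determined the dimension of the set of computable polynomials.

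Dimension arguments do not locate a given polynomial relative to this set. Lower bounds of order $\sqrt{d/\log d}$ for specific polynomials go back to Strassen [20] and to Heintz and Sieveking [9]; see also [3] and [4, Chapter 9]. The standard examples are built for the purpose, from independent algebraic numbers or very large integers. Algebraic properties of minimax constants have been studied in [7]. For the polynomials considered here, we know of no earlier lower bound that grows faster than the degree bound $\log d$.

Section 3 adapts the Heintz–Sieveking method. The new step is the construction of conjugate polynomials in Section 5. We use the following form of Bézout's inequality, obtained from the degree bound for images in [9] and from [8, Proposition 2.3].

**(B)** Let $\Phi:\mathbb C^s\to\mathbb C^n$ be a polynomial map of degree at most $\delta$. Let $Y\subset\mathbb C^n$ be a finite set defined by any number of equations of degree at most $D$, where $\delta,D\ge1$. Then the closure of $\Phi(\mathbb C^s)$ contains at most $(\delta D)^s$ points of $Y$.

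### 2.3. Polynomials with prescribed critical values

Call a polynomial *normalized* if it has the form $x^d+O(x^{d-2})$. We need two classical facts. The first is due to Davis [5].

**(D)** Let $\zeta_1,\dots,\zeta_{d-1}$ be real numbers whose consecutive differences are nonzero and alternate in sign. There is a unique real polynomial $\pm x^d+O(x^{d-2})$ with real critical points $x_1<\dots<x_{d-1}$ at which it takes the values $\zeta_1,\dots,\zeta_{d-1}$.

This polynomial depends real-analytically on $\zeta$. Indeed, the map from polynomials to critical values has the invertible differential
$$h\mapsto(h(x_1),\dots,h(x_{d-1})),\qquad \deg h\le d-2.\tag{2.1}$$

The second fact is Riemann's existence theorem, together with the Hurwitz action of braids; see [13, Chapters 1 and 5] and [12]. A *colored tree* is a tree whose edges are colored so that adjacent edges have different colors. We identify each color with the involution that exchanges the two ends of every edge of that color.

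**(R)** Only finitely many normalized polynomials of degree $d$ have given critical values. Fix real numbers $v_1<\dots<v_r$, and loops around them based in the upper half-plane. Monodromy gives a bijection between

- polynomials of degree $d$ with simple critical points and set of critical values $\{v_1,\dots,v_r\}$, up to affine substitution in $x$, and
- colored trees $(\sigma_1,\dots,\sigma_r)$ on $d$ vertices that use all $r$ colors, up to isomorphism.

The edges of color $\sigma_i$ correspond to the critical points with value $v_i$. A normalized representative continues holomorphically along any path of $r$-tuples $v$ of distinct complex numbers. Exchanging $v_i$ and $v_{i+1}$ by a half turn acts as $(\sigma_i,\sigma_{i+1})\mapsto(\sigma_{i+1},\sigma_{i+1}\sigma_i\sigma_{i+1})$. A full turn of $v_i,\dots,v_j$ conjugates $\sigma_i,\dots,\sigma_j$ by their product.

For a real polynomial with real simple critical points, the tree is a path. Its vertices are the intervals of monotonicity, and its edges are the critical points in their natural order.

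## 3. Evaluation of polynomials with common critical values

An *evaluation scheme* with $m$ multiplications starts from $S_0=1$ and $S_1=x$, forms
$$S_{k+1}=f_kg_k,\qquad f_k,g_k\in\operatorname{span}(S_0,\dots,S_k),\qquad k=1,\dots,m,$$
and returns an element of $\operatorname{span}(S_0,\dots,S_{m+1})$. The scalar coefficients are arbitrary, and their precomputation is free.

Let $M(p)$ be the least $m$ for which a real scheme returns $p$. Let $\mathcal X_m$ be the closure of the set of outputs of complex schemes, and let $\underline M(p)$ be the least $m$ with $p\in\mathcal X_m$. Then
$$\log\deg p\le\underline M(p)\le M(p).$$
The outputs form a constructible set defined over $\mathbb Q$, so $\mathcal X_m$ is an algebraic set defined over $\mathbb Q$. It is invariant under *affine equivalence*, that is, under $p\mapsto Ap(Bx+C)+D$ with $AB\ne0$.

We now bound the size $N$ of a set $\mathcal F\subset\mathcal X_m$ of normalized polynomials of degree $d$ that have the same critical values, counted with multiplicity. The set $Y$ of all normalized polynomials with these critical values is finite by (R). It is defined by two linear equations and by prescribing the coefficients of $\operatorname{Res}_x(p-y,p')$ as a polynomial in $y$. These equations have degree less than $2d$.

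Deleting the constant terms of $f_k$ and $g_k$ changes their product by an element of the span already available. We may therefore assume that all factors have zero constant term. The scheme then has
$$s=\sum_{k=1}^m2k+(m+2)=(m+1)^2+1$$
parameters.

For $\nu\ge1$, the coefficient of $x^\nu$ in $S_k$ has degree at most $2\nu-2$ in the parameters. This follows by induction on $k$: in a product, the term with $i+j=\nu$ and $i,j\ge1$ has degree at most $(2i-1)+(2j-1)$. Hence the map $\Phi$ from the parameters to the output, truncated after $x^d$, has degree less than $2d$. The closure of its image contains $\mathcal F$, and (B) gives $N\le(2d)^{2s}$.

### 3.1. Evaluation with limited memory

We say that a scheme *stores $w$ matrices* if there are spaces $U_0=\operatorname{span}(1,x)$ and
$$1\in U_k\subseteq U_{k-1}+\mathbb CS_{k+1},\qquad\dim U_k\le w+1,$$
such that $f_k,g_k\in U_{k-1}$ and the output lies in $U_m$. The scheme in [17] has $w=3$. Define $\mathcal X_{m,w}$ and $\underline M_w$ as before, using only these schemes. The set $\mathcal X_{m,w}$ is again algebraic over $\mathbb Q$ and invariant under affine equivalence.

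To parameterize such schemes, keep a list $W_1,\dots,W_w$ of polynomials without constant term whose span, together with $1$, contains the current space. Initially the list is $x,0,\dots,0$. One step uses $2w$ parameters to form a product $W_{w+1}$.

Modulo constants, the next space has dimension at most $w$. It therefore lies in the image of a hyperplane of $\mathbb C^{w+1}$ under $e_i\mapsto W_i$. Every hyperplane has a basis $\{e_i+c_ie_j:i\ne j\}$ for some $j$, so we can take $(W_i+c_iW_j)_{i\ne j}$ as the next list.

There are $(w+1)^m$ sequences of indices $j$. For $1\le m\le d$, each gives a parameterization with $s=3wm+w+1\le5wm$ parameters. By induction, the coefficients of $x^\nu$ after $k$ steps have degree at most $3k\nu$. The truncated output thus has degree at most $3md+1\le4d^2$, and (B) gives $N\le(w+1)^m(2d)^{3s}$. We have proved the following.

**Lemma 3.1.** *Let $\mathcal F$ consist of $N$ normalized polynomials of degree $d$ with the same critical values, counted with multiplicity. Then*
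$$
\begin{aligned}
\log N&\le2\big((m+1)^2+1\big)\log2d&&\text{if }\mathcal F\subset\mathcal X_m,\\
\log N&\le16\,wm\log2d&&\text{if }\mathcal F\subset\mathcal X_{m,w}\text{ and }1\le m\le d.
\end{aligned}
$$

From now on, $\mathcal X$ denotes any of the sets $\mathcal X_m$ or $\mathcal X_{m,w}$.

## 4. A family of degree-$d$ polynomials

We embed the SP family in a larger real family in which the two ranges of oscillation may overlap. Let $L,R\ge1$ and
$$\mathcal V=\{v\in\mathbb R^4:v_1<v_3,\ v_1<v_4,\ v_2<v_4\}.$$
For $v\in\mathcal V$, let $P_v$ be the polynomial given by (D) for the following critical values. Read outward from the $(L+1)$st interval of monotonicity, they are $v_1,v_3,v_1,\dots$ on the left and $v_4,v_2,v_4,\dots$ on the right. Then $p_{L,R;\lambda}$ is affinely equivalent to $P_{(0,\beta,\alpha,1)}$.

Appendix A shows that $\lambda\mapsto(\alpha,\beta)$ is a homeomorphism of $\Delta$. Uniqueness also gives the symmetry, noted in [17],
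$$p_{L,R;\lambda}(x)=1-p_{R,L;\lambda'}(1-x),\qquad\lambda'=(1-\lambda_{\rm homo},1-\lambda_{\rm lumo}).\tag{4.1}$$

Consider $E=\{\lambda\in\Delta:p_{L,R;\lambda}\in\mathcal X\}$. By the Tarski–Seidenberg theorem, $E$ is described by sign conditions on finitely many nonzero integer polynomials. If $E$ has no interior point, it lies in the zero set of their product.

Otherwise, affine invariance gives $P_v\in\mathcal X$ for all $v$ in an open subset of $\mathcal V$. Each equation of $\mathcal X$, evaluated at $P_v$, is analytic on the convex set $\mathcal V$, and so vanishes on all of it. This gives a dichotomy.

**Lemma 4.1.** *Let $L,R\ge1$. Either $p_{L,R;\lambda}\notin\mathcal X$ for generic $\lambda$, or $P_v\in\mathcal X$ for every $v\in\mathcal V$.*

### 4.1. Degrees that are powers of two

Let $d=2^k$ with $k\ge4$. We find an equation that holds on $\mathcal X_k$ but fails on the family. For monic $p$ of degree $d$, let $\operatorname{res}(p)$ be the coefficient of $x^{-1}$ in the expansion $\sqrt p=x^{d/2}+\cdots$ at infinity. It is a polynomial in the coefficients of $p$.

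Suppose that a scheme with $k$ multiplications returns $p$. Every multiplication must double the degree, so we may take $S_{j+1}$ monic of degree $2^j$. Put $V_j=\operatorname{span}(S_0,\dots,S_{j+1})$. For $j\ge2$, a monic element of $V_j$ of degree $2^j$ has the form
$$(S_j+l_1)(S_j+l_2)+\kappa S_j+l_3=\Big(S_j+\frac{l_1+l_2+\kappa}2\Big)^2-\Big(\frac{l_1-l_2}2\Big)^2+l_4,$$
with $\kappa\in\mathbb C$ and $l_1,\dots,l_4\in V_{j-2}$. Applying this twice gives
$$p=y^2-l^2+l',\qquad y=z^2+O(x^{d/4}),$$
where $l,l',z\in V_{k-2}$ and $z$ is monic of degree $d/4$.

Since $V_{k-2}=\mathbb Cz+V_{k-3}$, we have $l=\gamma z+O(x^{d/8})$ for a constant $\gamma$. Therefore
$$p=(y-\gamma^2/2)^2+O(x^{3d/8}),\qquad\sqrt p=y-\gamma^2/2+O(x^{-d/8}).$$
As $d/8\ge2$, we obtain $\operatorname{res}(p)=0$. By continuity, this holds for every monic $p\in\mathcal X_k$ of degree $d$.

Now let $L,R\ge1$. By (4.1) we may assume that $R$ is even, so that $P_v$ is monic. Put $n=d/2$ and $v=(0,\varepsilon,4^{1-n},4^{1-n})$. At $\varepsilon=0$, uniqueness in (D) gives $P_v=q^2$ with $q=2^{1-n}T_n$. The zeros of $q$ are $x_i=\cos(2i-1)\varphi$, where $\varphi=\pi/d$.

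By (2.1), the derivative $\dot P$ of $P_v$ with respect to $\varepsilon$ at $0$ equals $1$ at $x_1,\dots,x_{R/2}$ and $0$ at the other zeros of $q$. The derivative of $\operatorname{res}(P_v)$ is the coefficient of $x^{-1}$ in $\dot P/(2q)$, which is
$$\sum_{i=1}^{R/2}\frac1{2q'(x_i)}=\frac{2^{n-1}}d\sum_{i=1}^{R/2}(-1)^{i-1}\sin(2i-1)\varphi=\pm\frac{2^{n-1}}d\,\frac{\sin R\varphi}{2\cos\varphi}.$$
The last sum telescopes after multiplication by $2\cos\varphi$. The result is nonzero because $0<R<d$. Hence some $P_v$ lies outside $\mathcal X_k$, and Lemma 4.1 yields the following.

**Theorem 4.2.** *Let $L+R+1=2^k$ with $k\ge4$ and $L,R\ge1$. Then $\underline M(p_{L,R;\lambda})\ge k+1$ for generic $\lambda$.*

Both hypotheses are needed. For $k=3$, three multiplications suffice by [17, Theorem 3.1]. If $L=0$ or $R=0$, the polynomial is affinely equivalent to $T_{2^k}$.

## 5. Lower bounds by monodromy

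We now continue the family to complex critical values. Three involutions $a,b,c$ will be involved, and we use only the two *twists*
$$c\mapsto(ab)\,c\,(ab)^{-1},\qquad b\mapsto(ac)\,b\,(ac)^{-1}.\tag{5.1}$$
Each twist leaves the other colors unchanged.

Both twists are induced by closed paths of critical values, whatever the order of the three colors. To see this, move $\sigma_r$ to the front by half turns and then conjugate all colors by $\sigma_r$. The result is $(\sigma_r,\sigma_1,\dots,\sigma_{r-1})$, so cyclic shifts are induced by braids. Consequently, a closed path can conjugate any cyclically consecutive block of colors by its product. Up to isomorphism, this is the same as conjugating the remaining colors by the inverse product.

The same argument applies to four colors $(a_1,a_2,b,c)$ if no $a_1$-edge meets an $a_2$-edge. We put $a=a_1a_2$ and use the blocks $(a_1,a_2,b)$ and $(c,a_1,a_2)$.

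A *$b$-component* is a connected component of the graph formed by all vertices and the $a$- and $b$-edges. It is a path $z_1,\dots,z_k$, on which $ab$ acts as the $k$-cycle
$$(z_1\ z_3\ z_5\ \cdots\ z_6\ z_4\ z_2)\tag{5.2}$$
or its inverse. We define $c$-components in the same way.

### 5.1. The SP family

Let $L,R\ge6$, and suppose that $P_v\in\mathcal X$ for all $v\in\mathcal V$. Fix $v_1<v_2<v_3<v_4$, and call the corresponding colors $a_1,a_2,b,c$. The equations of $\mathcal X$ vanish for all real critical values near $v$. By the identity theorem they vanish along every continuation. Thus every polynomial obtained from $P_v$ by twists lies in $\mathcal X$.

The tree of $P_v$ is a path with edge colors
$$\cdots\ a\ b\ a\ b\ a\ c\ a\ c\ a\ \cdots.$$
Name its $a$-edges $e_l,\dots,e_1,e_0,f_1,\dots,f_r$ from left to right, where $e_0$ lies between a $b$-edge and a $c$-edge. Here $l+1=\lceil L/2\rceil$ and $r=\lfloor R/2\rfloor$. We regard $a_1$ and $a_2$ as marks on the $a$-edges. Initially the $e_i$ are marked $a_1$ and the $f_j$ are marked $a_2$.

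An end edge of the path has color $a$ unless $L$ is even and $R$ is odd. That case is avoided by applying (4.1) at the outset. We claim that twists can apply any even permutation to the marks while restoring the underlying tree. The twists are symmetric in $b$ and $c$, so in proving this we may assume that the right end edge has color $a$.

The tree then consists of a *spine*, the $b$-component containing the $e_i$, and a *tail* with colors $c,a,\dots,c,a$, attached to one vertex of the spine. Two operations are available.

*Sliding.* The permutation $ab$ is a single cycle on the spine, and it exchanges the two ends of each $f_j$. Powers of the first twist therefore reattach the tail at any chosen vertex of the spine, keeping $f_1,\dots,f_r$ in order.

*Reversal.* Suppose that the tail is attached at an end of $e_i$. Together they form a $c$-component with $2r+2$ vertices. Every other $c$-component is a single $a$-edge or a single vertex. Hence $\rho=(ac)^{r+1}$ is an involution that commutes with $a$ and $c$. It reverses the long component and maps each of the others to itself. A power of the second twist gives
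$$(a_1,a_2,\rho b\rho,c)\cong(\rho a_1\rho,\rho a_2\rho,b,c).$$
This is the same underlying tree, with the marks on $e_i,f_1,\dots,f_r$ reversed.

Slide the tail to $e_i$, reverse, and slide back. The resulting permutation $\pi_i$ exchanges $e_i$ with $f_r$ and reverses $f_1,\dots,f_{r-1}$. For $i\ne j$, the product $\pi_i\pi_j$ is a 3-cycle on $\{e_i,e_j,f_r\}$. These generate the alternating group on $\{e_0,\dots,e_l,f_r\}$.

If the left end edge also has color $a$, the mirror argument gives the alternating group on $\{e_0,f_1,\dots,f_r,e_l\}$. Otherwise the spine ends in a vertex $o$ fixed by $a$, and we first slide the tail to $o$. Then $o$ and the $f_j$ form a $c$-component, to which a tail with colors $b,a,\dots,b,a$ is attached. This tail ends in $e_0$. The mirror argument now gives the alternating group on $\{f_1,\dots,f_r,e_0\}$, after which we slide back. In both cases the two sets overlap and cover all $a$-edges. This proves the claim.

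Every choice of $r$ edges to carry the mark $a_2$ is therefore reachable. The path has no nontrivial automorphism preserving $a$, $b$ and $c$, so different choices give nonisomorphic trees. By (R), $\mathcal X$ contains
$$N=\binom nr,\qquad n=l+1+r,$$
normalized polynomials with the same critical values and multiplicities.

Vandermonde's identity writes $\binom{2n}{2r}$ as a sum of $2r+1$ terms, each at most $N^2$ by log-concavity. Since $L\le2(n-r)$, $R\le2r+1$ and $2n\le d$,
$$2^H\le\binom{2n+1}{2r+1}=\frac{2n+1}{2r+1}\binom{2n}{2r}\le2d\,N^2.$$
Lemma 3.1 now gives
$$(m+1)^2+1\ge\frac H{4\log2d}-\frac14\qquad\text{or}\qquad m\ge\frac{H}{32w\log2d}-\frac1{32w},$$
according as $\mathcal X=\mathcal X_m$ or $\mathcal X=\mathcal X_{m,w}$. For all smaller $m$, the first alternative of Lemma 4.1 must hold. This proves the next theorem for $L,R\ge6$. In the remaining cases $H\le5\log d$, and its bounds are negative.

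**Theorem 5.1.** *For generic $\lambda$ and all $w\ge1$,*
$$\underline M(p_{L,R;\lambda})\ge\frac12\sqrt{\frac H{\log2d}}-2,\qquad\underline M_w(p_{L,R;\lambda})\ge\frac H{32\,w\log2d}-1.$$

One exceptional set serves for all $w$, since the second bound is positive for only finitely many $w$.

### 5.2. Minimax polynomials

Centered gaps form a line in $\Delta$, which could lie in the exceptional set of Theorem 5.1. They need a separate argument.

Let $L=R=n$, $d=2n+1$ and $\lambda=(\frac{1-\xi}2,\frac{1+\xi}2)$. By (4.1), $\alpha+\beta=1$. The difference between
$$q_{d,\xi}=\frac{p_{n,n;\lambda}-\alpha/2}{1-\alpha}$$
and the step function equioscillates at $d+3$ points of $I_L\cup I_R$. By Chebyshev's alternation theorem, $q_{d,\xi}$ is the best uniform approximation of degree at most $d$, and also of degree at most $d+1$.

For $t<1$, put $G_t=P_{(-1,t,-t,1)}$. This polynomial is odd by uniqueness in (D), and $q_{d,\xi}$ is affinely equivalent to $G_{\beta-\alpha}$.

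The set of $\xi$ with $q_{d,\xi}\in\mathcal X$ is semialgebraic over $\mathbb Q$. It is therefore either a finite set of algebraic numbers or contains an interval. Suppose that it contains an interval, and that $n\ge6$. Since $\xi\mapsto\beta-\alpha$ is continuous and injective, analyticity gives $G_t\in\mathcal X$ for all $t<1$.

Fix $t\in(-1,0)$ and write $G_t(x)^2=F_t(x^2)$. Each positive critical point of $G_t$ is followed by a zero. Hence $F_t$ has degree $d$ and $d-1$ real critical points, with values $1,0,t^2,0,1,0,\dots,0$. Use the colors $a,c,b$ for the values $0,t^2,1$. The tree of $F_t$ is a path that starts at a vertex $o$ and has colors
$$b,a,c,a,b,a,c,a,\dots,a.\tag{5.3}$$

Continue $F_t$, translated so as to be normalized, to a polynomial $F$ with critical values $(v_1,v_2,v_3)$. Then $F-v_1$ has one simple zero $z_0$, and all its other zeros are double. Thus
$$F(z_0+x^2)-v_1=F^\sharp(x)^2$$
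for a unique monic odd polynomial $F^\sharp$ of degree $d$, which varies holomorphically along the path.

For real $v$ near $(0,t^2,1)$, the polynomial $F^\sharp$ is affinely equivalent to $G_\tau$ with $\tau=-\sqrt{(v_2-v_1)/(v_3-v_1)}$. It therefore lies in $\mathcal X$, and by the identity theorem it stays there along every path. After a closed path, its critical values are $\pm t$ and $\pm1$, with the original multiplicities. Moreover, $F^\sharp$ determines the tree of $F$. It remains to reach many trees from (5.3).

We work with trees of a special shape, which we call *strings*. Arrange the $n$ edges of color $a$ and the vertex $o$ in a row. Join consecutive items by single edges, called *links*, colored alternately $b$ and $c$. An $a$-edge with two links is *straight* ($\mathsf S$) if they meet different ends of it, and *bent* ($\mathsf B$) if they meet the same end. The path (5.3) is a string that begins with $o$ and has all its interior $a$-edges straight.

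In a string, every $b$- or $c$-component not containing $o$ has two or four vertices. The permutations $(ab)^4$ and $(ac)^4$ fix such components pointwise. Fourth powers of the twists therefore act only near $o$.

Suppose that $o$ is followed by an interior $a$-edge $uu'$, with the link $ou$ of color $b$, say. Powers of $(ab)^4$ give both 3-cycles on $\{o,u,u'\}$. Choose the one that moves the following link to $o$. If $uu'$ was straight, this cycle is $u'\to o\to u\to u'$, and it moves the preceding link, if any, to $u$. If $uu'$ was bent, it moves the preceding link to $u'$. In both cases $o$ passes the edge, and we obtain the rules
$$o\,\mathsf S\to\mathsf B\,o,\qquad o\,\mathsf B\to\mathsf S\,o.\tag{5.4}$$
Appendix B gives seven moves that realize the further rule
$$\mathsf B\,o\,\mathsf{SSS}\to\mathsf S\,o\,\mathsf{SSB}.\tag{5.5}$$
None of these rules changes the sequence of link colors or the rest of the string.

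Consequently, $o$ can cross four straight edges in two ways:
$$o\,\mathsf{SSSS}\to\mathsf{BBBB}\,o,\qquad o\,\mathsf{SSSS}\to\mathsf B\,o\,\mathsf{SSS}\to\mathsf S\,o\,\mathsf{SSB}\to\mathsf{SBBS}\,o.$$
Move $o$ past the first $a$-edge. Then choose freely between these two ways in each of $\lfloor(n-2)/4\rfloor$ successive blocks.

An isomorphism between two of the resulting strings fixes $o$. It also preserves the direction of the row, because the two links at $o$ have different colors. Different choices thus give nonisomorphic trees, and Lemma 3.1 applies with
$$\log N=\lfloor(n-2)/4\rfloor\ge(d-11)/8.$$
This proves the following theorem, whose bounds are negative when $n<6$.

**Theorem 5.2.** *For each odd $d\ge3$ there is a finite set of algebraic numbers such that, for every $\xi\in(0,1)$ outside it and all $w\ge1$,*
$$\underline M(q_{d,\xi})\ge\frac14\sqrt{\frac d{\log2d}}-2,\qquad\underline M_w(q_{d,\xi})\ge\frac d{128\,w\log2d}-1.$$
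*In particular, for transcendental $\xi$ these bounds hold in all odd degrees $d\ge3$.*

## 6. Efficient evaluation of the SP family

When $L$ and $R$ are comparable, $H$ is of order $d$, and the Paterson–Stockmeyer scheme nearly matches Theorem 5.1. We now give a scheme that does so for all $L$ and $R$.

The scheme uses repeated doubling on a hyperelliptic curve, as do Miller's algorithm [15] and compact representations of units [19]. Those constructions involve divisions. We avoid them with the classical base-point-free pencil trick.

By (4.1) we may assume that $L\ge R$. Put $h=R+1$ and $P=2p_{L,R;\lambda}/\alpha-1$. The polynomial $P^2-1$ has double zeros at the $L$ left critical points and no other multiple zeros. Hence
$$P^2-DQ^2=1,$$
where $Q$ and $D$ are real, and $D$ is monic and squarefree of degree $2h$.

The smooth projective curve given by $y^2=D(x)$ has genus $h-1$ and two real points $\infty_\pm$ at infinity. The functions $P\pm Qy$ have product $1$ and sum $2P$. So $\phi=P+Qy$ has a pole of order $d$ at one of these points, say $\infty_+$, and a zero of order $d$ at the other.

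Let $V(k,e)$ be the space of functions $A(x)+B(x)y$, with real polynomials $A$ and $B$, whose pole orders at $\infty_\pm$ are at most $e\pm k$. We have
$$V(k,e)\subseteq V(k',e')\quad\text{if }|k-k'|\le e'-e,$$
and $\phi\in V(d,h)$. For $e\ge h$, the Riemann–Roch theorem gives $\dim V(k,e)=2e-h+2$ and shows that the corresponding line bundle has no base points. The elements of $V(0,3h)$ are those with $\deg A\le3h$ and $\deg B\le2h$.

We can choose $f,g\in V(k,h)$ with no common zero as sections of this line bundle. Indeed, fix $f\ne0$ and take $g$ outside the finitely many proper subspaces of sections that vanish at a zero of $f$. Consider the map
$$V(0,3h)^2\to V(2k,5h),\qquad(u,u')\mapsto uf^2+u'g^2.\tag{6.1}$$
Since $f$ and $g$ have no common zero, the kernel consists of the pairs $(zg^2,-zf^2)$ with $z\in V(-2k,h)$. The image therefore has dimension
$$2(5h+2)-(h+2)=9h+2=\dim V(2k,5h).$$
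Thus (6.1) is onto. In particular, it produces every element of $V(2k,h)$ and of $V(2k+1,h)$.

Put $J=\lceil\log(d/h)\rceil$ and $k_j=\lfloor d/2^{J-j}\rfloor$. Start with a pair without common zero in $V(k_0,h)\subseteq V(0,3h)$. Use (6.1) to compute such a pair in each successive space $V(k_j,h)$, and in the last step to compute $\phi$.

We store $A+By$ as the pair of polynomials $(A,B)$. Once $D$ is available, a product of two pairs costs at most five multiplications. The first entry of the final pair is $P$. The computation thus uses $O(J)$ multiplications, in addition to the evaluation of $O(J)$ fixed polynomials of degree at most $3h$.

To evaluate those polynomials, form $x^2,\dots,x^s$ once and use Horner's rule in $x^s$, as in [16]. This costs $s+O(Jh/s)$, which is $O(\sqrt{Jh})$ for $s=\lceil\sqrt{Jh}\rceil$. Finally, $L\ge R$ implies $R\le H$, and so
$$Jh\le h+h\log\frac dh\le h+\log\binom dh\le2H+1+\log d.$$
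We arrive at the following bound.

**Theorem 6.1.** *There is an absolute constant $C$ such that, for all $L,R$ and all $\lambda\in\Delta$,*
$$M(p_{L,R;\lambda})\le C\big(\sqrt H+\log d\big).$$

## 7. Discussion

Theorems 5.1 and 6.1, together with the degree bound, determine the generic cost of every SP polynomial up to a factor $O(\sqrt{\log d})$. With a bounded number of oscillations on one side of the gap, the cost is logarithmic in $d$. With comparable numbers on both sides, it is nearly that of an arbitrary polynomial. If only three matrices may be stored, Horner's rule is then optimal up to a factor $O(\log d)$.

This limits how far the approach of [17] can be extended. By Markov's inequality, a polynomial of degree $d$ that maps $[0,1]$ into itself widens the gap by a factor of at most $d^2$. Since $H\ge\min(L,R)$, the amplification factor per multiplication of a generic SP polynomial tends to $1$ whenever $\min(L,R)/\log^3d\to\infty$. The bound of Theorem 5.1 overtakes the degree bound only near $d=2^{14}$, but Theorem 4.2 shows that a loss occurs already in degree sixteen.

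The lower bounds apply to limits of schemes, which has a consequence for the approximation problem in [1, Section 6.3]. Let $\xi$ be as in Theorem 5.2, and let $m$ be smaller than its first bound. Among polynomials of degree at most $d+1$ computed with $m$ multiplications, the infimum of the uniform error is strictly larger than the minimax error. Otherwise, compactness and uniqueness of the best approximation would put $q_{d,\xi}$ in $\mathcal X_m$.

We do not estimate the size of this excess. Our results concern the equioscillating polynomials themselves, and they do not exclude cheaper polynomials with almost the same error or amplification. It also remains open whether the factor $\sqrt{\log d}$ can be removed, and whether the lower bounds hold for every gap.

## Appendix A. Existence and uniqueness of the SP polynomials

Given $(\alpha,\beta)\in\Delta$, fact (D) provides a polynomial with the critical values in (1.1), unique up to an increasing affine substitution. The values prescribed at $0$ and $1$ are each attained exactly once on the corresponding outermost interval of monotonicity. This fixes the substitution. The preimages of $\alpha$ and $\beta$ in the $(L+1)$st interval of monotonicity then determine $\lambda$. We obtain a continuous map $\Lambda:\Delta\to\Delta$, and we show that it is a homeomorphism.

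Suppose that $p$ and $q$ satisfy the conditions for the same $\lambda$. Choose $A>0$ and $B$ so that $\tilde q=Aq+B$ agrees with $p$ at both ends of the gap. On $I_L$, the polynomials $p$ and $\tilde q$ have the same maximum, so the range of one contains the range of the other. The one with the larger range attains its extreme values alternately at $L+2$ points. At these points $p-\tilde q$ weakly alternates in sign, so it has at least $L+1$ zeros in $I_L$, counted with multiplicity. Likewise it has at least $R+1$ zeros in $I_R$. That makes $d+1$ zeros, so $p=\tilde q$. Both $p$ and $q$ map $[0,1]$ onto itself, and hence $p=q$. Thus $\Lambda$ is injective.

Next, suppose that $\Lambda(\alpha_j,\beta_j)\to\lambda\in\Delta$. The corresponding polynomials map $[0,1]$ onto itself, so a subsequence converges to a nonconstant polynomial $p$. Along this subsequence, $(\alpha_j,\beta_j)$ has a limit $(\alpha,\beta)$. The polynomial $p$ maps $I_L$, the gap and $I_R$ into $[0,\alpha]$, $[\alpha,\beta]$ and $[\beta,1]$, respectively. None of these intervals can be a single point, so $(\alpha,\beta)\in\Delta$.

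The image of $\Lambda$ is therefore closed in $\Delta$. By invariance of domain, $\Lambda$ is also an open map. Since $\Delta$ is connected, $\Lambda$ is a homeomorphism.

## Appendix B. The moves realizing rule (5.5)

Name the four $a$-edges $12$, $34$, $56$ and $78$. Let $x$ and $y$ be the vertices at which the preceding and following items are linked to them. By symmetry, assume that the link from $x$ has color $b$. Row 0 of the table is the string $\mathsf B\,o\,\mathsf{SSS}$.

Each later row names a component of the preceding tree, in path order, and a power of its cycle (5.2). For a $b$-component, this permutation is applied to the ends of the $c$-edges, and vice versa. The last two columns list the resulting edges.

| Row | Component | Permutation | $b$-edges | $c$-edges |
|---|---|---|---|---|
| 0 | | | $x1,\ o3,\ 67$ | $1o,\ 45,\ 8y$ |
| 1 | $b$: $o,3,4$ | $(o\,4\,3)$ | $x1,\ o3,\ 67$ | $14,\ 35,\ 8y$ |
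| 2 | $c$: $2,1,4,3,5,6$ | $(1\,4\,6)(2\,5\,3)$ | $x4,\ o2,\ 17$ | $14,\ 35,\ 8y$ |
| 3 | $b$: $o,2,1,7,8$ | $(o\,8\,2\,1\,7)$ | $x4,\ o2,\ 17$ | $47,\ 35,\ 2y$ |
| 4 | $c$: $6,5,3,4,7,8$ | $(4\,7\,6)(3\,5\,8)$ | $x7,\ o2,\ 16$ | $47,\ 35,\ 2y$ |
| 5 | $b$: $o,2,1,6,5$ | $(o\,2\,6\,5\,1)$ | $x7,\ o2,\ 16$ | $47,\ 13,\ 6y$ |
| 6 | $c$: $2,1,3,4,7,8$ | $(2\,4\,7)(1\,8\,3)$ | $x2,\ o4,\ 68$ | $47,\ 13,\ 6y$ |
| 7 | $b$: $o,4,3$ | $(o\,4\,3)$ | $x2,\ o4,\ 68$ | $37,\ 1o,\ 6y$ |

In every row, all other components of the same kind have one, two or four vertices. The listed permutation has odd order, so it is a power of $(ab)^4$ or of $(ac)^4$. Each row is therefore obtained by a power of a twist (5.1).

The final tree contains the path
$$x\overset b-2\overset a-1\overset c-o\overset b-4\overset a-3\overset c-7\overset a-8\overset b-6\overset c-y,$$
with the $a$-edge $56$ attached at $6$. This is the string $\mathsf S\,o\,\mathsf{SSB}$.
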